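# How Favorable Can a Histogram Be? Sharp Best-Case Limits for Pass@k Forecasting at Power-Law Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

With $b$ attempts on each of $M$ tasks, pass@k can be estimated uniformly over task populations only when $k\ll\min\{b^2,b\log M\}$. A data-adaptive confidence interval can reach farther at a favorable population. We determine how much farther when the true failure rate has order $k^{-\gamma}$. Intervals must be valid at all populations, and their horizon is the budget up to which they are shorter than the failure rate.

Fix $Q>1$, and suppose $b\ge2$ and $N=Mb^{-\gamma}\ge Q^2$. At every population whose failure curve oscillates about a power law by less than an explicit threshold $\Lambda_Q$, the horizon is at most a population-dependent constant times

$$\frac bn\,Q^n,\qquad n=\min\Big\{\frac b2,\sqrt{\frac{\log N}{2\log Q}}\Big\}.$$

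A population with geometrically spaced success probabilities lies exactly at the threshold and attains this order. The threshold cannot be raised. For power laws with relative remainder at most $k^{-\beta+o(1)}$, we find the logarithm of the best horizon with its leading constant as $b\to\infty$. With unlimited tasks it is $\pi\sqrt{b/\beta}$. One projection interval attains both limits.

## 1 Introduction

Forecasts of repeated-sampling performance often use a power law for the failure rate (Schaeffer et al., 2025). If a task has success probability $P\sim F$, that rate is

$$f_F(k)=\int(1-p)^k\,dF(p),$$

and pass@k is $\theta_k(F)=1-f_F(k)$. Dewasurendra (2026) shows that worst-case identification from $b$ attempts per task breaks down at $k\asymp b^2$. Zhang, Wen and Chen (2026) show that uniformly consistent estimation from $M$ tasks is possible exactly when $k=o(\min\{b^2,b\log M\})$.

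Both limits come from adversarial populations. Dewasurendra also proposes a projection interval and finds in simulations that it narrows on benign count histograms. Singh and Singh (2026) compute identified widths that differ by many orders of magnitude between similar populations. These findings leave open how much adaptivity can gain.

We answer this question at populations that actually follow a power law. The analyst does not assume the power law, so the interval must still be valid everywhere. Our contributions are:

- **A limit at every power-law population.** It depends only on the pass@k curve and needs no density. It implies that extrapolating by a factor $x\to\infty$ takes at least $b^\gamma x^{c\log x}$ tasks, where $c>0$ depends on the population.
- **A matching example.** A geometric population attains the limit up to constants, jointly in $b$ and $M$. Given enough tasks, its horizon is exponential in $b$.
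- **Sharp exponents for power laws with a polynomial remainder.** The best horizon is root-exponential in $b$. For small enough $b$ relative to $M$, the limit imposed by the task count is exponential in $(\log M)^{1/3}$.

The lower bounds rest on one observation. A curve close to a power law can be imitated only by a population with many support points at every scale. Each of those points makes an alternative with impossible tasks harder to detect.

## 2 Model and Horizons

**Observation model.** Let $P_1,\dots,P_M$ be iid from $F$. We observe conditionally independent counts $S_i\sim\mathrm{Binomial}(b,P_i)$, whose law is

$$q_s(F)=\int B_s\,dF,\qquad B_s(p)=\binom bs p^s(1-p)^{b-s}.$$

Fix $\alpha\in(0,1/2)$. A possibly randomized interval $I$ is *honest* if $\Pr_G\{\theta_k(G)\in I\}\ge1-\alpha$ for every law $G$ on $[0,1]$. Define

$$\ell_k(F)=\inf_{I\text{ honest}}\mathbb E_F|I|.$$

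The infimum allows the interval to be tuned to $F$. It also includes adaptive policies with at most $M$ tasks and $b$ attempts per task, since their transcripts can be simulated from the counts. We use *horizon* for the scale of $k$ at which $\ell_k(F)$ becomes comparable to $f_F(k)$.

**Power laws.** Fix $\gamma>0$. We call $F$ a *$\gamma$-power law* if $f_F(k)\asymp k^{-\gamma}$ for $k\ge1$. Its oscillation is

$$\operatorname{osc}(F)=\frac{\limsup_k k^\gamma f_F(k)}{\liminf_k k^\gamma f_F(k)}.$$

The expected number of tasks with no observed success has order

$$N=Mb^{-\gamma}.$$

For $\beta>0$, let $\mathcal H(\gamma,\beta)$ be the set of laws for which some $A>0$ satisfies

$$f_F(k)=Ak^{-\gamma}\{1+O(k^{-\beta'})\}\quad\text{for every }\beta'<\beta .$$

Positive constants $c,C$ may change between lines. They may depend on $F,\gamma,\beta,Q,\alpha$, but never on $M,b,k$.

### 2.1 Two reference populations

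**Geometric population.** For $Q>1$, let

$$F_Q=(1-Q^{-\gamma})\sum_{j\ge0}Q^{-j\gamma}\,\delta_{Q^{-j}}.$$

This describes tasks with a geometric number of independent steps, each completed with probability $1/Q$. Put

$$\psi_Q(t)=\sum_{j\in\mathbb Z}(tQ^{-j})^\gamma e^{-tQ^{-j}},\qquad \Lambda_Q=\frac{\max_{t>0}\psi_Q(t)}{\min_{t>0}\psi_Q(t)}.$$

Appendix A.1 shows that $\operatorname{osc}(F_Q)=\Lambda_Q>1$, and that $\Lambda_Q\to\infty$ as $Q\to\infty$. For $b\ge2$ and $N\ge Q^2$, define

$$n=\min\Big\{\frac b2,\sqrt{\frac{\log N}{2\log Q}}\Big\},\qquad K_Q=\frac bn\,Q^n .$$

We have $1\le n\le b/2$, and $n+\log_Q(b/n)$ is convex in $n$. Hence

$$K_Q\le\min\{bQ^n,\ CQ^{b/2}\}.\tag{1}$$

**Tapered population.** For $j\ge1$, put $u_j=\pi\sqrt{2j/\beta}$. Let $F^\star$ place mass proportional to $e^{-\gamma u_j}/u_j$ at $1-\exp(-e^{-u_j})$. For $v\ge\log b$, set

$$\Phi(v)=\frac{4\beta}{\pi^2}\int_{\log b}^v(u-\log b)\,u\,du=\frac{2\beta}{3\pi^2}(v-\log b)^2(2v+\log b).$$

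For $N\ge1$, let $V\ge\log b$ solve $\Phi(V)=\log N$, and define

$$U=\min\{\pi\sqrt{b/\beta},\ V\}.$$

If $\log b=o((\log M)^{1/3})$, then $V\sim\{3\pi^2\log M/(4\beta)\}^{1/3}$.

## 3 Honest Inference

**Theorem 1 (Limit at every power law).** *Let $F$ be a $\gamma$-power law with $\operatorname{osc}(F)<\Lambda_Q$, or let $F=F_Q$. For all $b\ge2$, $N\ge Q^2$ and $k\ge CK_Q$,*

$$\ell_k(F)\ge cK_Q^{-\gamma}.$$

*Proof sketch.* Replace the hard part of $F$ by a Gauss–Radau rule, which has an atom at zero. The rule has nearly the same failure curve as $F$, so it crosses an oscillating comparison curve twice per factor $Q$ in $k$. Descartes' rule of signs then forces one node per factor $Q$ in $p$. The chi-square distance between the count laws is controlled by the fourth power of the product of the nodes. Appendix B has the full proof.

**Corollary 1 (Cost of extrapolation).** *Let $F$ be any $\gamma$-power law, and choose $Q$ with $\operatorname{osc}(F)<\Lambda_Q$. If $\ell_k(F)\le f_F(k)$ along a sequence with $b\ge2$ and $k/b\to\infty$, then*

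$$b\ge2\log_Qk-O(1),\qquad M\ge b^\gamma\,(k/b)^{(2-o(1))\log_Q(k/b)}.$$

A more accurate power law gives a stronger limit.

**Theorem 2 (Limit under a polynomial remainder).** *Let $F\in\mathcal H(\gamma,\beta)$ and $\epsilon\in(0,1)$. For all sufficiently large $b$, all $N\ge1$ and all $k\ge e^{(1+\epsilon)U}$,*

$$\ell_k(F)\ge e^{-(1+\epsilon)\gamma U}.$$

### 3.1 One interval attains both limits

Let $\widehat q_s$ be the empirical count frequencies, and put $\xi_s=(s+1)\sqrt{2/\alpha}$. Define

$$\mathcal G=\Big\{G:\ |\widehat q_s-q_s(G)|\le\xi_s\sqrt{q_s(G)/M}\ \text{ for }0\le s\le b\Big\},\qquad I_k=\{\theta_k(G):G\in\mathcal G\}.$$

The set $\mathcal G$ is convex, so $I_k$ is an interval, with length zero if empty. By Chebyshev's inequality, $\mathcal G$ misses the true law with probability at most $\sum_s\xi_s^{-2}<\alpha$. The intervals are therefore honest simultaneously in $k$. They do not use $\gamma$, $\beta$ or $Q$.

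**Theorem 3 (Attainment).**

*(a) For all $b\ge2$, $N\ge Q^2$ and $k\ge b$,*

$$\mathbb E_{F_Q}|I_k|\le CK_Q^{-\gamma}.$$

*(b) The law $F^\star$ belongs to $\mathcal H(\gamma,\beta)$. For each $\epsilon\in(0,1)$, all sufficiently large $b$, all $N\ge1$ and all $k\ge b$,*

$$\mathbb E_{F^\star}|I_k|\le e^{-(1-\epsilon)\gamma U}.$$

At $F_Q$, the length relative to the failure rate is thus $O((k/K_Q)^\gamma)$. For $k\ge CK_Q$, no honest interval improves that order. Likewise, the best horizon in $\mathcal H(\gamma,\beta)$ is $e^{(1+o(1))U}$.

**Corollary 2 (The threshold is exact).** *Theorem 1 is false if $\Lambda_Q$ is replaced by any larger number.*

## 4 An Example

Let $F$ be uniform, so that $f_F(k)=1/(k+1)$. The classical Radau rule on $[0,1]$ with $r=\lceil b/2\rceil$ free nodes has the same count law and has mass $(r+1)^{-2}$ at zero. The horizon is therefore $O(b^2)$ for every $M$.

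Now round each success probability up to a power of two. This gives $F_2$ with $\gamma=1$. Its failure curve is still almost proportional to $1/k$, since numerically

$$\Lambda_2-1\approx4\,|\Gamma(1+2\pi i/\log2)|\approx2\times10^{-5}.$$

Yet its horizon has order $2^{b/2}$ once $M\ge b\,2^{b^2/2}$.

The gain does not need that many tasks to appear. For any $Q$ and $\gamma$, the ratio $K_Q/\min\{b^2,b\log M\}$ diverges whenever $b\to\infty$ and $M\ge b^{2\gamma}$.

## 5 Related Work and Limitations

**Pass@k and species extrapolation.** The model, the two-point length bound and the projection approach follow Dewasurendra (2026). Zhang, Wen and Chen (2026) give the worst-case finite-task horizon. Singh and Singh (2026) use Radau rules to compute identified endpoints, and Ye (2026) develops variance-adaptive confidence regions for fixed benchmarks. Moment bounds for unseen classes appear in Harris (1959) and Mao and Lindsay (2007). Worst-case species extrapolation is treated by Orlitsky et al. (2016) and Polyanskiy and Wu (2019). Favaro and Naulet (2021) take regular variation as a modeling assumption, whereas we require coverage without it.

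**Local difficulty.** Bounding an honest interval's length at a fixed parameter goes back at least to Low (1997). Finitely supported mixing laws are known to be easier than the worst case (Zhang and Volgushev, 2026). Brown and Grabovsky (2024) study global and local extrapolation of completely monotone functions. We bound the local difficulty of every population with a given type of curve, and identify populations that attain the bounds.

**Borrowed tools.** The small ripple of $\psi_Q$ is familiar from harmonic sums (Flajolet et al., 1995). Trapezoidal exponential sums for powers are standard (Beylkin and Monzón, 2010). The spacing of $F^\star$ is the tapered clustering used in rational approximation (Trefethen et al., 2021). Lemma 2 is Newton interpolation read as a pure-birth chain, a device related to Fill (2009).

**Limitations.** The results concern population targets and conditionally independent attempts. Their constants depend on the population and are not optimized, so we claim no gain at present benchmark sizes. Theorems 2 and 3(b) determine only the leading term of the log horizon.

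## 6 Conclusion

The $b^2$ boundary does not constrain every power-law population, and an honest interval can reach exponentially far in $b$. At every such population, however, the number of tasks required is superpolynomial in the extrapolation factor. The accuracy of the power law determines the best possible tradeoff.

## A Preliminary Lemmas

We write $f_H(k)=\int(1-p)^k\,dH$ for any positive measure $H$.

### A.1 Tails

**Lemma 1.** *If $F$ is a $\gamma$-power law, there is $\tau\in(0,1)$ such that $F[0,t]\le Ct^\gamma$ and $F[\tau t,t]\ge ct^\gamma$ for all $0<t\le1$.*

*Proof.* For $t\le1/2$, use $F[0,t]\le(1-t)^{-k}f_F(k)$ with $k=\lceil1/t\rceil$. The upper bound is trivial for larger $t$.

For $k=\lceil D/t\rceil$, we have $f_F(2k)\le F[0,t]+e^{-D}f_F(k)$. Since $f_F(2k)\ge cf_F(k)$, a large constant $D$ gives $F[0,t]\ge ct^\gamma$. Subtract $F[0,\tau t]\le C\tau^\gamma t^\gamma$ with $\tau$ small. □

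**The geometric curve.** The inequality $0\le e^{-kp}-(1-p)^k\le kp^2e^{-kp}$ gives

$$k^\gamma f_{F_Q}(k)=(1-Q^{-\gamma})\psi_Q(k)+O(1/k).\tag{2}$$

The terms of $\psi_Q$ with $j<0$ are exponentially small here. As a function of $\log t$, $\psi_Q$ is positive and continuous, with period $\log Q$. Its Fourier coefficients are $\Gamma(\gamma-2\pi il/\log Q)/\log Q$, which are nonzero. Hence $\operatorname{osc}(F_Q)=\Lambda_Q>1$.

Locally uniform convergence of the series makes $\Lambda_Q$ continuous in $Q$. Finally, $\psi_Q(1)\ge e^{-1}$ while $\psi_Q(\sqrt Q)\to0$ as $Q\to\infty$. Thus $\Lambda_Q\to\infty$.

### A.2 A positive Newton expansion

**Lemma 2.** *Let $z_1,\dots,z_d\in(0,1]$ and $R_j(p)=\prod_{i\le j}(1-p/z_i)$. For each integer $t\ge0$ and each $p\in[0,1]$,*

$$(1-p)^t=\sum_{j<d}c_jR_j(p)+\rho(p)R_d(p).$$

*The $c_j$ do not depend on $p$, are nonnegative, and sum to at most one. Also $0\le\rho(p)\le\prod_i\min\{1,tz_i\}$.*

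*Proof.* Start a Markov chain at $0$. From $j<d$ it moves to $j+1$ with probability $z_{j+1}$ and otherwise stays. At $d$ it is killed with probability $p$ and otherwise stays.

The function $j\mapsto R_j(p)$, set to zero after killing, is an eigenfunction with eigenvalue $1-p$. Its expectation at time $t$ gives the identity, where $c_j$ and $\rho(p)$ are the probabilities of being at $j$ and at $d$. Reaching $d$ by time $t$ requires each of $d$ independent geometric holding times to be at most $t$. This gives the bound on $\rho$. □

### A.3 Crossings require atoms

**Lemma 3.** *Let $H$ be a finite positive measure on at most $J$ points of $[0,1)$. Let $L$ be a positive measure on $[0,1]$ with $f_L(1)<\infty$. If $f_H-f_L$ strictly alternates in sign along an increasing list of positive integers, the list has at most $2J+1$ entries.*

*Proof.* We may assume $H$ has exactly $J$ atoms $p_l$. A longer list contains $k_0<\dots<k_{2J}$ with $(-1)^i(f_H-f_L)(k_i)>0$.

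Choose a nonzero $g(x)=\sum_{i=0}^{2J}a_ix^{k_i}$ with a double zero at each $1-p_l$. By Descartes' rule, the $a_i$ are nonzero and alternate in sign, and $g$ has exactly $2J$ positive zeros with multiplicity. Normalizing $a_0>0$ therefore makes $g\ge0$ on $[0,1]$. This gives the contradiction

$$0<\sum_ia_i(f_H-f_L)(k_i)=-\int g(1-p)\,dL(p)\le0.\qquad\square$$

## B Confidence-Set Lower Bounds

### B.1 Quadrature alternatives

Let $F$ be a $\gamma$-power law. Fix $a\in(0,1/2]$, and let $\mu$ be the restriction of $F$ to $[0,a]$. By Lemma 1, $\mu$ has infinite support.

We use the following standard facts about Gauss–Radau quadrature (Gautschi, 2004, Chapter 1). For each $r\ge0$ there is a positive measure $\mu_r$, supported on

$$0<p_{r,1}<\dots<p_{r,r}<a$$

and the point $0$, that matches $\mu$ on polynomials of degree at most $2r$. The nonzero nodes are the zeros of the $r$th orthogonal polynomial for $p\,d\mu$. They interlace, so with the convention $p_{r,r+1}=a$,

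$$p_{r,j}\le p_{r+1,j+1},\qquad1\le j\le r+1.\tag{3}$$

Put $w_r=\mu_r\{0\}$, and define the probability law $G_r=F-\mu+\mu_r$. Constants below do not depend on $a$, $r$ or $j$.

Exactness gives $w_r\le w_0=F[0,a]$ and $w_r\le f_F(2r)\to0$. It also gives

$$\int\prod_{j\le r}(1-p/p_{r,j})^2\,d\mu=w_r.\tag{4}$$

Apply Lemma 2 with each nonzero node listed twice. The terms of degree below $2r$ have equal integrals under $\mu$ and $\mu_r$. Both remainder integrals lie in $[0,w_r\sup\rho]$. Therefore

$$|f_{G_r}(k)-f_F(k)|\le w_r\prod_{j\le r}\min\{1,kp_{r,j}\}^2.\tag{5}$$

**Lemma 4.** *The divergence $\chi_r^2=\sum_s\{q_s(G_r)-q_s(F)\}^2/q_s(F)$ is zero if $2r\ge b$. In all cases,*

$$\chi_r^2\le Ca^\gamma e^{Cab}\prod_{j\le r}(p_{r,j}/a)^4.$$

*Proof.* The first claim follows from exactness. For the second, put $\Omega(p)=p\prod_{j\le r}(p-p_{r,j})^2$. By Hermite's formula, $B_s(p)$ differs on $[0,a]$ from a polynomial of degree at most $2r$ by

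$$\frac{\Omega(p)}{2\pi i}\oint_{|\zeta|=2a}\frac{B_s(\zeta)}{\Omega(\zeta)(\zeta-p)}\,d\zeta.$$

This remainder vanishes on the support of $\mu_r$. On the contour,

$$|\Omega(\zeta)|\ge2a^{2r+1},\qquad|\zeta-p|\ge a,\qquad|B_s(\zeta)|\le\binom bs(2a)^se^{2ab}.$$

Integrating the remainder against $\mu$ and using (4) gives

$$|q_s(G_r)-q_s(F)|\le w_r\binom bs(2a)^se^{2ab}\prod_{j\le r}(p_{r,j}/a)^2.$$

Lemma 1 gives $w_r\le Ca^\gamma$ and $q_s(F)\ge ca^\gamma\binom bs(\tau a)^se^{-2ab}$. The result follows from $\sum_s\binom bs(4a/\tau)^s\le e^{4ab/\tau}$. □

**Two-point bound.** Put $\eta=1/2-\alpha$, and suppose $M\chi_r^2\le\eta^2$. By Pinsker's inequality and $\mathrm{KL}\le\chi^2$, the full data laws are within $\eta$ in total variation. Under $F$, an honest interval then covers both targets with probability at least $1-2\alpha-\eta=\eta$. Since $f_{G_r}(k)\ge w_r$,

$$M\chi_r^2\le\eta^2\quad\Longrightarrow\quad\ell_k(F)\ge\eta\{w_r-f_F(k)\}.\tag{6}$$

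### B.2 Bounded oscillation

**Lemma 5.** *If $F$ satisfies the hypothesis of Theorem 1, then*

$$p_{r,j}\le CQ^jw_r^{1/\gamma},\qquad1\le j\le r+1.$$

*Proof.* We first choose a comparison measure $L$.

- If $\operatorname{osc}(F)<\Lambda_Q$, take a multiple of $F_Q$ such that $k^\gamma f_L(k)$ has strictly smaller lower limit and strictly larger upper limit than $k^\gamma f_F(k)$.
- If $F=F_Q$, take a multiple of $\mathrm{Beta}(\gamma,1)$ such that $\lim k^\gamma f_L(k)$ lies strictly between the lower and upper limits of $k^\gamma f_F(k)$.

Choose a minimizer $t_-$ and a maximizer $t_+$ of $\psi_Q$ with $t_-<t_+<Qt_-$. List the integers $\lfloor Q^lt_\pm\rfloor$, for all large $l$, in increasing order as $k_1<k_2<\cdots$. By (2), $f_F-f_L$ alternates in sign along this list, with magnitude at least $\kappa k_i^{-\gamma}$ for some $\kappa>0$. Any interval $[x,y]$ with $x\ge1$ contains at least $2\log_Q(y/x)-C$ of the $k_i$.

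Put $t=p_{r,j}$, and let $H$ be the restriction of $G_r$ to $[0,t)$. It has $j$ atoms. Suppose $k\ge2$ and $w_r\le\kappa k^{-\gamma}/3$. By (5), $|f_{G_r}(k)-f_F(k)|\le\kappa k^{-\gamma}/3$, and

$$0\le f_{G_r}(k)-f_H(k)\le e^{-tk/2}f_{G_r}(\lfloor k/2\rfloor)\le Ce^{-tk/2}k^{-\gamma}.$$

Thus $f_H-f_L$ has the same sign as $f_F-f_L$ at every $k_i$ in $[C/t,\ cw_r^{-1/\gamma}]$. Lemma 3 gives

$$2\log_Q(tw_r^{-1/\gamma})-C\le2j+1,$$

which is the claim. □

*Proof of Theorem 1.* Take $a=n/b$ and $m=\lceil n\rceil+h$, where $h\ge1$ is a large fixed integer. Let $C_0$ be the constant in Lemma 5, and put $T=C_0Q^{m+1}/a$. Then $T\asymp K_Q$.

For large $h$, Lemma 1 gives $T^{-\gamma}\le w_0$. Let $r$ be the largest index with $w_r\ge T^{-\gamma}$. Lemma 5 at index $r+1$, combined with (3), gives

$$p_{r,j}/a\le Q^{j-m},\qquad1\le j\le r+1.$$

Taking $j=r+1$ shows that $r\ge m-1$. Since all nodes are below $a$,

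$$\prod_{j\le r}(p_{r,j}/a)\le Q^{-m(m-1)/2}.$$

If $n=b/2$, then $2r\ge b$ and $\chi_r^2=0$. Otherwise $N=Q^{2n^2}$, and Lemma 4 gives

$$M\chi_r^2\le Cn^\gamma e^{Cn}Q^{2n^2-2m(m-1)}\le Cn^\gamma e^{Cn}Q^{-4(h-1)n}.$$

The constants here do not depend on $h$. For large $h$, the right side is at most $\eta^2$ for every $n\ge1$.

In both cases (6) applies. For $k\ge CT$ we have $f_F(k)\le T^{-\gamma}/2$, so $\ell_k(F)\ge\eta T^{-\gamma}/2$. □

*Proof of Corollary 1.* When $N\ge Q^2$, Theorem 1 and $\ell_k(F)\le f_F(k)$ imply $k\le CK_Q$. If $N<Q^2$, add tasks until $Q^2\le N\le Q^2+1$. This cannot increase $\ell_k(F)$, and it gives $k\le Cb$.

Hence $N\ge Q^2$ eventually along the sequence. By (1), $k\le CQ^{b/2}$ and $n\ge\log_Q(k/b)-C$. Now use $N\ge Q^{2n^2}$. □

### B.3 Polynomial remainder

**Lemma 6.** *Let $F\in\mathcal H(\gamma,\beta)$, and fix $0<x<y\le1$. Suppose $w_r\le e^{-\gamma W}$ and $a\ge e^{-xW}$. As $W\to\infty$, the number $J$ of nodes of $\mu_r$ in $(e^{-yW},e^{-xW})$ satisfies*

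$$J\ge\Big\{\frac{\beta x(y-x)}{\pi^2}-o(1)\Big\}W^2,$$

*uniformly in $a$ and $r$.*

*Proof.* Fix $0<\delta<(y-x)/2$. Constants in this proof may depend on $x,y,\delta$. Consider integers $k$ with

$$e^{(x+\delta)W}\le k\le e^{(y-\delta)W}.$$

*Step 1: the quadrature curve is very accurate.* Since $\operatorname{osc}(F)=1<\Lambda_2$, Lemma 5 gives $p_{r,j}\le C2^je^{-W}$. Taking $j=r+1$ shows that $r\ge\delta W$ for large $W$. For $j\le\delta W/2$ we have $kp_{r,j}\le e^{-\delta W/2}$. By (5),

$$|f_{G_r}(k)-f_F(k)|\le e^{-cW^2}.$$

*Step 2: isolate the window.* Delete the mass of $G_r$ on $[e^{-xW},1]$. This changes its curve by at most $\exp(-e^{\delta W})$.

Next fix an integer $D\ge(\gamma+\beta)/\delta$. By Carathéodory's theorem, the part on $[0,e^{-yW}]$ can be replaced by at most $D+1$ atoms in that interval, preserving the moments of orders $0,\dots,D$. By Taylor's theorem, the curve changes by at most $2e^{-(D+1)\delta W}$.

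The resulting measure $H$ has at most $J+D+1$ atoms, and $f_H(k)-f_F(k)=O(k^{-\gamma-\beta})$. Hence

$$k^\gamma f_H(k)/A=1+O\big(e^{-(1-\delta)\beta xW}\big).$$

*Step 3: compare with an oscillating curve.* Put $\omega=2(1-2\delta)\beta xW/\pi$. Let $L$ be the image under $p=1-e^{-\lambda}$ of the positive measure

$$\frac{A}{\Gamma(\gamma)}\lambda^{\gamma-1}\{1+\cos(\omega\log\lambda)\}\,d\lambda,\qquad\lambda>0.$$

Then

$$k^\gamma f_L(k)/A=1+\operatorname{Re}\{\Gamma(\gamma+i\omega)k^{-i\omega}\}/\Gamma(\gamma).$$

By Stirling's formula, the amplitude is $\exp\{-(1-2\delta)\beta xW+O(\log W)\}$. This dominates the error in Step 2.

The extrema are $\pi/\omega$ apart in $\log k$, and rounding them to integers changes the phase by $o(1)$. So $f_H-f_L$ alternates along at least $\omega(y-x-2\delta)W/\pi-3$ integers. Lemma 3 gives

$$J\ge(1-2\delta)\beta x(y-x-2\delta)W^2/\pi^2-C.$$

Let $W\to\infty$ and then $\delta\to0$. □

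*Proof of Theorem 2.* For large $b$ we have $U\ge\log b$, so $U\to\infty$ uniformly in $M$. The integral defining $\Phi$ gives

$$\Phi(v_2)-\Phi(v_1)\ge\frac{4\beta}{3\pi^2}(v_2-v_1)^3,\qquad\log b\le v_1\le v_2.\tag{7}$$

Put $W=(1+\epsilon/2)U$. Take $a=1/2$ if $U=\pi\sqrt{b/\beta}$, and $a=1/b$ otherwise. By Lemma 1, $w_0\ge e^{-\gamma W}$ for large $b$. Let $r$ be the largest index with $w_r\ge e^{-\gamma W}$.

We apply Lemma 6 to $\mu_{r+1}$ on each cell $(x,y)$ of a fixed uniform partition of $[0,1]$ for which $a\ge e^{-xW}$. We let $W\to\infty$ and then refine the partition.

*Case $U=\pi\sqrt{b/\beta}$.* Summing the node counts gives

$$r+1\ge\Big\{\frac{\beta}{2\pi^2}-o(1)\Big\}W^2=\{(1+\epsilon/2)^2-o(1)\}\frac b2.$$

Thus $2r\ge b$ and $\chi_r^2=0$.

*Case $U=V<\pi\sqrt{b/\beta}$.* A node $p$ in the window for $(x,y)$ has $\log(a/p)\ge xW-\log b$. By (3),

$$4\sum_{j=1}^r\log\frac a{p_{r,j}}\ \ge\ 4\sum_{j=2}^{r+1}\log\frac a{p_{r+1,j}}\ \ge\ \Phi(W)-o(W^3).$$

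Omitting the first node changes each window count by at most one. The Riemann sums converge uniformly because $x\mapsto x(x-\log b/W)_+$ is 2-Lipschitz on $[0,1]$. Since $Ma^\gamma=N=e^{\Phi(U)}$, Lemma 4 and (7) give

$$M\chi_r^2\le C\exp\{\Phi(U)-\Phi(W)+o(W^3)\}\to0.$$

In both cases, (6) gives $\ell_k(F)\ge\eta(e^{-\gamma W}-Ck^{-\gamma})$. For $k\ge e^{(1+\epsilon)U}$ and large $b$, this is at least $e^{-(1+\epsilon)\gamma U}$. □

## C Honest Interval Constructions

### C.1 A length bound for projection

**Lemma 7.** *Let $F$ be a $\gamma$-power law, $N\ge1$ and $k\ge b$. Choose $z_1,\dots,z_m\in(0,1]$ with $0\le2m\le b$, and write $\prod_j(1+y/z_j)^2=\sum_se_sy^s$. With $0^0=1$,*

$$\mathbb E_F|I_k|\le\int(1-p)^{b-2m}\prod_j(1-p/z_j)^2\,dF+\frac{Cb^{-\gamma}}{\sqrt N}\,\Sigma,\qquad\Sigma=\sum_{s=0}^{2m}\Big(\frac{4s}b\Big)^se_s.$$

*Proof.* Apply Lemma 2 with each node listed twice, $d=2m$ and $t=k-b+d$. Since $R_d\ge0$, the polynomials

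$$g^-=(1-p)^{b-d}\sum_{j<d}c_jR_j,\qquad g^+=g^-+(1-p)^{b-d}R_d$$

satisfy $g^-\le(1-p)^k\le g^+$ on $[0,1]$.

Put $y=p/(1-p)$. Then

$$1=(1-p)(1+y),\qquad1-p/z=(1-p)\{1+(1-1/z)y\}.$$

Each $(1-p)^{b-d}R_j$ is therefore $(1-p)^b$ times a product of $d$ factors $1+\sigma_iy$, where $|\sigma_i|$ is at most the reciprocal of the $i$th listed node. Since $(1-p)^by^s=B_s(p)/\binom bs$, the coefficients of $B_s$ in $g^\pm$ are at most

$$2e_s\Big/\binom bs\le2(s/b)^se_s$$

in absolute value. They vanish for $s>2m$.

Solving the quadratic constraint defining $\mathcal G$ shows that every $G\in\mathcal G$ satisfies

$$|q_s(G)-q_s(F)|\le D_s:=2\xi_s\sqrt{\widehat q_s/M}+\xi_s^2/M+|\widehat q_s-q_s(F)|.$$

For $G,G'\in\mathcal G$, we have $f_G(k)-f_{G'}(k)\le\int g^+dG-\int g^-dG'$. Hence

$$|I_k|\le\int(g^+-g^-)\,dF+4\sum_{s\le2m}(s/b)^se_sD_s.$$

This also holds when $\mathcal G$ is empty. By Lemma 1,

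$$q_s(F)\le2^s\int(1-p/2)^b\,dF\le C2^sb^{-\gamma}.$$

Jensen's inequality and $N\ge1$ now give $\mathbb E_FD_s\le C4^sb^{-\gamma}N^{-1/2}$. □

The same proof applies to the unbinned projection of Dewasurendra's DKW band, for which $\mathbb E_FD_s\le CM^{-1/2}$. Theorem 3 therefore holds for that interval with $N$ replaced throughout by $Mb^{-2\gamma}$.

### C.2 The geometric population

*Proof of Theorem 3(a).* Let $m=\lfloor\log_QK_Q\rfloor-h$, where $h\ge\gamma/2+\log_Q32$ is a fixed integer. By (1), we can choose $h$ so that $2m\le b$ always holds. If $m\le0$, then $K_Q$ is bounded and the claim follows from $|I_k|\le1$.

Otherwise use the nodes $1,Q^{-1},\dots,Q^{1-m}$ in Lemma 7. The integrand vanishes at these atoms and is at most one at all others. The integral is thus at most $Q^{-m\gamma}\le CK_Q^{-\gamma}$.

The $i$th largest reciprocal in the doubled node list is at most $Q^{m-i/2}$. Therefore

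$$e_s\le Q^{ms}\sum_{1\le i_1<\dots<i_s}Q^{-(i_1+\dots+i_s)/2}=\frac{Q^{ms-s(s+1)/4}}{\prod_{i\le s}(1-Q^{-i/2})}\le CQ^{ms-s^2/4}.$$

Since $Q^m\le(b/n)Q^{n-h}$,

$$\Sigma\le C\sum_{s\ge0}(4s/n)^sQ^{(n-h)s-s^2/4}.$$

Terms with $s>8n$ are at most $(4s)^sQ^{-s^2/8}$, which is summable. Terms with $s\le8n$ are at most $Q^{(n-\gamma/2)s-s^2/4}$. Completing the square gives

$$\Sigma\le CQ^{(n-\gamma/2)^2}\le CQ^{n^2-\gamma n}.$$

As $\sqrt N\ge Q^{n^2}$, the second term in Lemma 7 is at most $C(bQ^n)^{-\gamma}\le CK_Q^{-\gamma}$. □

*Proof of Corollary 2.* By continuity of $\Lambda_Q$, any larger threshold admits $F_{Q'}$ for some $Q'>Q$. For each $b$, take $M$ large enough that $n=b/2$ for both $Q$ and $Q'$, and then take $k$ large. The enlarged Theorem 1 would give $\ell_k(F_{Q'})\ge cQ^{-\gamma b/2}$. Theorem 3(a) gives $\ell_k(F_{Q'})\le C(Q')^{-\gamma b/2}$. These bounds conflict as $b\to\infty$. □

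### C.3 The tapered population

*Proof of Theorem 3(b).* **The curve.** Put $\nu(u)=\beta u^2/(2\pi^2)$, so that $\nu(u_j)=j$. Put $\phi_k(u)=\exp(-\gamma u-ke^{-u})$. Then $f_{F^\star}(k)$ is a constant multiple of

$$\sum_{j\ge1}\phi_k(u_j)/\nu'(u_j).$$

Fix $0<\beta'<\beta$, and let $\vartheta=\pi\beta'/(2\beta)<\pi/2$. Let $u_*>0$ solve $\nu(u_*)=1/2$. The displayed series is the sum of the residues of $\pi\cot(\pi\nu(u))\phi_k(u)$ in the half-strip

$$\operatorname{Re}u\ge u_*,\qquad|\operatorname{Im}u|\le\vartheta.$$

Truncate the strip at abscissas where $\nu$ is a large half-integer. On those vertical segments $\nu$ stays a fixed distance from the integers. The cotangent is therefore bounded there, and their contribution tends to zero.

On the rays $u=x\pm i\vartheta$,

$$\cot(\pi\nu(u))=\mp i+O(e^{-\beta'x}).$$

Replace the cotangent by $\mp i$ on the upper and lower halves of the boundary. By Cauchy's theorem, these constants contribute

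$$\int_{u_*}^\infty\phi_k(u)\,du=\Gamma(\gamma)k^{-\gamma}+O(e^{-ck}).$$

The replacement error on the left segment is $O(e^{-ck})$. On the rays it is bounded by a constant times

$$\int_{\mathbb R}\exp\{-(\gamma+\beta')x-ke^{-x}\cos\vartheta\}\,dx=O(k^{-\gamma-\beta'}).$$

The constants here may depend on $\beta'$. This proves $F^\star\in\mathcal H(\gamma,\beta)$.

**The length.** Put $W=(1-\epsilon/2)U$. It suffices to prove $\mathbb E_{F^\star}|I_k|\le Ce^{-\gamma W}$ for large $b$. If $W\le\log b$, Lemma 7 with $m=0$ gives the bound $Cb^{-\gamma}$, which is enough.

Otherwise take $m=\lfloor\nu(W)\rfloor\le b/2$, and use the first $m$ atoms of $F^\star$ as the nodes $z_j$. The integral in Lemma 7 is at most the mass of the remaining atoms. By integral comparison, that mass is at most $Ce^{-\gamma W}$.

Since $z_j\ge e^{-u_j}/2$,

$$\Sigma\le\prod_{j\le m}\Big(1+\frac{8m}{bz_j}\Big)^2\le(17m)^{2m}\exp\Big\{2\sum_{j\le m}(u_j-\log b)_+\Big\}.$$

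The summands increase in $j$, so

$$2\sum_{j\le m}(u_j-\log b)_+\le2\int_{\log b}^W(u-\log b)\,\nu'(u)\,du+2W=\tfrac12\Phi(W)+2W.$$

Also $m\log m=o(U^3)$ and $N\ge e^{\Phi(U)}$. By (7), $\Sigma/\sqrt N\le e^{-c\epsilon^3U^3}$ for large $b$. This is smaller than $e^{-\gamma W}$. □
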